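# The Phase Diagram of Binary Drifting Games, via Randomly Tilted Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax loss of drifting games with moves $\pm1$, the games behind boost-by-majority and binomial weights, for every number of chips. With $N$ chips and $T$ rounds, the loss is the smaller of the classical Gaussian tail and $(1-\frac{\log_2T}{2N})_+$, up to an error that vanishes uniformly in $N$. Earlier matching lower bounds required $N$ to be at least a power of $T$. The formula has two phase transitions, and the second marks exactly where the boost-by-majority bound becomes tight. The main tool is a general principle: the adversary can follow a potential as long as it is convex at slightly more than $\frac12\log_2T$ of the chips. We prove this by tilting the potential at random and maximizing it over all reachable positions.

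## 1 Introduction

This paper identifies the value of binary drifting games without assuming that the number of chips is large. The difficulty is arithmetic. To follow a potential, the adversary must split the chips into two sets of almost exactly equal weight in every round, while the player can steer toward positions where no such split exists. We overcome this by (a) showing that a random tilt makes the weights generic wherever the potential is convex, and (b) building a potential that is convex at as many chips as possible.

A binary drifting game is specified by a number of chips $N$, a number of rounds $T$, a parameter $\delta\in[0,1]$, and a nonincreasing loss $L$. The chips start at $0$. In each round,

- the player announces a probability vector $\mathbf p\in\mathbb R^N$;
- the adversary chooses $\mathbf z\in\{\pm1\}^N$ with $\mathbf p\cdot\mathbf z\ge\delta$, and chip $i$ moves by $z_i$.

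If the final positions are $s_i$, the player pays $\frac1N\sum_iL(s_i)$. We write $V_{N,T}$ for the minimax loss. Fix $\gamma>0$. Keeping the labels of Wang and Kohn [2022], we focus on two versions:

> **V1.** $L(s)=1_{\{s\le0\}}$ and $\delta^2T/2=\gamma$.
>
> **V3.** $L(s)=1_{\{s\le-R\}}$ and $\delta=0$, where $R>0$ and $R^2/(2T)=\gamma$.

We briefly review what is known. V1 is the majority-vote game of Freund [1995], in which the chips are training examples. V3 underlies the binomial weights algorithm of Cesa-Bianchi et al. [1996], in which the chips are experts. Schapire [2001] introduced general drifting games and showed that a potential-based player is nearly optimal when there are enough chips. Later work includes Freund and Opper [2002], Mukherjee and Schapire [2010], and Luo and Schapire [2014].

Wang and Kohn [2022] used the heat equation to prove that $V_{N,T}$ tends to a Gaussian tail. Their lower bounds need $N$ to exceed $T^2$ for V1 and $T^{1/2}$ for V3. The scale $T^{1/2}$ also appears in the discrepancy bounds of Cooper and Ellis [2010] for a related liar game. Wang and Kohn ask whether the need for large $N$ is an artifact of the method. They expect games with few chips to behave differently, but obtain no limiting description of such games when the moves are discrete.

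Our main result gives the limit for all $N$.

**Theorem 1.** *For V1 and V3, as $T\to\infty$ and uniformly in $N\ge1$,*
$$V_{N,T}=\min\left\{\frac1{\sqrt\pi}\int_{\sqrt\gamma}^\infty e^{-x^2}dx,\ \Big(1-\frac{\log_2T}{2N}\Big)_+\right\}+o(1).$$

Put $m=\frac12\log_2T$ and $r=\sqrt{2\gamma}$. Let $G$ be a standard normal variable with distribution function $\Phi$, so that the first term is $\Phi(-r)$. To leading order there are three phases.

- For $N\le m$, the player saves all the chips.
- For $m\le N\le m/\Phi(r)$, the player saves $m$ chips and loses the rest.
- For $N\ge m/\Phi(r)$, the loss is already the same as with infinitely many chips.

For convex losses the middle phase disappears and the transition is a jump.

**Theorem 2.** *Let $\ell:\mathbb R\to[0,\infty)$ be convex, nonincreasing, Lipschitz and nonconstant. Take $\delta$ as in V1 or V3, and $L(s)=\ell((s-\delta T)/\sqrt T)$. Fix $\kappa>0$. Uniformly for $N\ge(1+\kappa)m$,*
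$$V_{N,T}=\mathbb E\,\ell(G)+o(1).$$
*Uniformly for $N\le(1-\kappa)m$, we have $V_{N,T}\le\ell(0)+o(1)$, and $\ell(0)<\mathbb E\,\ell(G)$.*

The lower bounds are the main contribution. One of the two upper bounds is that of Freund and Schapire. The other adapts the zonotope strategy of Bárány [1979] for the balancing games of Spencer [1977]. Bárány and Lim [2025] recently found the exact value, of order $2^N$, of a balancing game with $\pm1$ vectors. Their game has no time limit, whereas our adversary must make progress at the full diffusive rate.

Several other ingredients have precedents. That $n$ random numbers can be balanced to accuracy about $2^{-n}$ is classical [Karmarkar et al., 1986; Lueker, 1998; Borgs et al., 2001]. We need a version with side constraints and superexponentially small failure probability. Its proof begins with a doubling argument in the style of Erdős and Rényi [1965]. The random tilt resembles follow-the-perturbed-leader [Kalai and Vempala, 2005], and our use of it is modeled on Jensen's lemma for viscosity solutions [Crandall et al., 1992]. The potential for Theorem 1 uses the link between Brownian motion and the three-dimensional Bessel process [Pitman, 1975].

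Section 2 explains the ideas. Sections 3 and 4 give the potentials and an application to boosting. Appendix A proves the upper bounds, Appendix B proves the balancing lemma, and Appendices C and D prove the lower bounds.

## 2 The Main Ideas

Sections 2.2 and 2.3 are informal. The corresponding rigorous statements are Lemmas 5 and 6 and Theorem 7.

### 2.1 The Scaled Game and its Minimax Loss

Let $\epsilon=T^{-1/2}=2^{-m}$. After $k$ rounds, define the scaled time and positions
$$t_k=-1+k\epsilon^2,\qquad x_i=\epsilon(s_i-\delta k).$$
A round changes $\mathbf x$ by $\epsilon\mathbf u$, where $\mathbf u=\mathbf z-\delta\mathbf 1$, and the constraint reads $\mathbf p\cdot\mathbf u\ge0$. In both V1 and V3, the loss is the fraction of chips with $x_i\le-r$ at time $0$.

Given a player strategy, a position is *reachable* if some legal sequence of replies leads to it. Thus $V_{N,T}$ is the infimum, over player strategies, of the largest loss at a reachable final position.

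### 2.2 The Dependence of $N$ on $T$

Consider a potential $\Lambda=\frac1N\sum_if(x_i,t)$ with $\partial_tf+\frac12f''=0$, and let $w_i=f'(x_i,t)$. By Taylor expansion, one round changes $\Lambda$ by $\frac\epsilon N\mathbf w\cdot\mathbf u+O(\epsilon^3)$. There are $\epsilon^{-2}$ rounds, so the adversary wants $|\mathbf w\cdot\mathbf u|\ll N\epsilon$.

Greedy balancing gives $|\mathbf w\cdot\mathbf u|=O(1)$, which suffices when $N\gg\sqrt T$. But $n$ generic weights have $2^n$ well-spread signed sums, so slightly more than $m$ generic weights should be enough. Conversely, $n$ chips admit only $2^n$ moves. The player can make repeated moves cancel, and this keeps those chips above $-2^n\epsilon$.

### 2.3 The Role of the Random Tilt, and Relevance of Convexity

The weights depend on the position, which the player influences, so they need not be generic. We therefore fix the player's strategy, draw a small random vector $\boldsymbol\xi$, and follow the quantity
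$$M_k(\boldsymbol\xi)=\max\Big\{\Lambda(\mathbf x,t_k)+\tfrac1N\boldsymbol\xi\cdot\mathbf x:\ \mathbf x\text{ is reachable in }k\text{ rounds}\Big\}.\tag{1}$$
To compare $M_{k+1}$ with $M_k$, we need a balanced move only at the maximizer $\mathbf x(\boldsymbol\xi)$. The weights there are $w_i=\xi_i+f'(x_i(\boldsymbol\xi),t_k)$.

The maximizer is a monotone function of $\boldsymbol\xi$. If $f$ is convex, this makes the map $\boldsymbol\xi\mapsto\mathbf w$ injective. The map is also a piecewise translation, so it preserves volume. Hence no player strategy can concentrate the weights on a small exceptional set. The argument can be restricted to a subset of the coordinates, so it needs convexity at only slightly more than $m$ chips.

### 2.4 Notation

Bold letters denote vectors, $\mathbf w_S$ is the restriction of $\mathbf w$ to an index set $S$, and $[N]=\{1,\dots,N\}$. We use $|\cdot|$ for both cardinality and Lebesgue measure. Primes on functions denote spatial derivatives. Limits are taken as $T\to\infty$, and constants may depend on all fixed parameters but not on $N$ or $T$. A quantity is $e^{-\omega(m)}$ if it is eventually below $e^{-Cm}$ for every $C$.

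## 3 Convex Losses

For Theorem 2 we use a time-shifted solution of the heat equation. For a small fixed $\eta>0$, set
$$\Lambda(\mathbf x,t)=\frac1N\sum_{i=1}^Nf(x_i,t),\qquad f(y,t)=\mathbb E\,\ell\big(y+\sqrt{\eta-t}\,G\big).\tag{2}$$
This potential is convex at every chip. A tilt with $\xi_i\in[-\eta,0]$ is harmless at the final time, because $\ell$ grows linearly at $-\infty$. The proof is in Appendix C.

## 4 Games V1 and V3

### 4.1 Additional Ideas in Games V1 and V3

For the zero-one loss, the heat potential is concave to the left of the threshold. A position with potential $v$ can have almost $2vN$ chips there. To reach the bound in Theorem 1, we need a potential that is concave at no more than about $vN$ chips.

We write the Gaussian profile as a mixture of linear ramps, falling from $1$ to $0$ across intervals $[-a,a]$. A ramp is concave only at its left corner, and its average over the chips bounds the fraction of chips to the left of that corner. We then replace each ramp average by the smallest average among ramps at least as wide. This leaves the initial value unchanged and preserves the required differential inequality. It also ensures that the narrowest ramp in use has average at most about $v$.

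A second difficulty is that the tilt is unbounded while the loss is bounded. We control it with a smoothed trimmed mean, which is also concave only at the lowest chips.

### 4.2 Potentials

Fix $0<v<v_1<v_2<1$ with $v<\Phi(-r)$. Let $\eta$ be the reciprocal of an integer, so small that
$$\Phi(-r-4\eta)-2\eta\ge v,\qquad \frac{v+\eta}{(1-\eta)^2}\le v_2.\tag{3}$$

**Ramps.** Let $g_0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\eta^3]$ and to $0$ on $[\eta^3,\infty)$. For $a>0$, put
$$g_a(y)=\frac1{2a}\int_{y-a}^{y+a}g_0,\qquad A_a(\mathbf x)=\frac1N\sum_ig_a(x_i+\bar r),\qquad \bar r=r+2\eta.$$
Differentiation gives
$$2a\,g_a''(y)=g_0'(y+a)-g_0'(y-a)=\partial_a^2\big(2a\,g_a(y)\big).\tag{4}$$
Choose an integer $a_+$ so large that $|g_{a_+}''|\le\eta$. By (4) and Taylor expansion in $a$, we can then choose $h$, with $\eta^2/h$ an integer, so small that for all $y$ and all $a\ge\eta^2+h$,
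$$\left|\frac12g_a''-\frac{(a+h)g_{a+h}-2a\,g_a+(a-h)g_{a-h}}{2ah^2}\right|\le\eta.\tag{5}$$

**Mixing the ramps.** Let $\Gamma=\{\eta^2+h,\eta^2+2h,\dots,a_+\}$. Consider the continuous-time chain on $\Gamma$ that starts at $\eta$ and jumps from $a$ to $a\pm h$ at rate $(a\pm h)/(2ah^2)$. It is absorbed at $a_+$ and killed on reaching $\eta^2$. Let $\pi_a(s)$ be the probability that it is at $a$ at time $s$.

Let $\Theta$ be smooth, with $0\le\Theta'\le1$, equal to the identity on $(-\infty,v]$ and constant on $[v+\eta,\infty)$. For $\mathbf A\in\mathbb R^\Gamma$ and $t\in[-1,0]$, define
$$\underline A_a=\min_{b\in\Gamma,\ b\ge a}A_b,\qquad F_0(\mathbf A,t)=\Theta\Big(\sum_{a\in\Gamma}\pi_a(-t)\underline A_a\Big),\qquad F(\mathbf A,t)=\mathbb E\,F_0(\mathbf A+\mathbf Y,t).$$
Here $\mathbf Y$ has a smooth density supported in $[0,\eta h^2]^\Gamma$, so $F$ is smooth.

**Trimmed means.** Let $\psi(y)=\min(1,e^{-y})$ and $\rho(y)=\int_0^y(1-\psi)$. For $j=1,2$, set
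$$\mathcal T_j(\mathbf x)=\min_{Q\in\mathbb R}\Big[(1-v_j)Q+\frac1N\sum_i\rho(x_i+r-Q)\Big],\qquad W=v_1\mathcal T_2-v_2\mathcal T_1.$$

The lower bound potential for V1 and V3 is
$$\Lambda(\mathbf x,t)=F(\mathbf A(\mathbf x),t)+\eta W(\mathbf x).\tag{6}$$
Appendix D verifies its properties.

### 4.3 Application to Boosting

In the boosting game there are $N$ labeled examples. In each round the booster weights them, and the weak learner returns any binary hypothesis whose weighted correlation with the labels is at least $\delta$. The output is the unweighted majority vote, with ties counted as errors. Setting $z_i=1$ when the hypothesis is correct on example $i$, and $z_i=-1$ otherwise, gives V1. Since $m=\log_2(1/\delta)+O(1)$, Theorem 1 has the following consequence.

**Corollary 3.** *Let $T\to\infty$ with $\delta\sqrt T=r$ fixed. Uniformly in $N$, the minimax training error is*
$$\min\Big\{\Phi(-r),\ \Big(1-\frac{\log_2(1/\delta)}N\Big)_+\Big\}+o(1).$$
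*In particular, the boost-by-majority bound is asymptotically tight if and only if $\liminf N/\log_2(1/\delta)\ge1/\Phi(r)$.*

## 5 Conclusions

We have found the limiting value of V1 and V3 for every number of chips. The player has two strategies: follow the classical potential, or protect $\frac12\log_2T$ chips and abandon the others. To leading order, nothing improves on the better of the two.

Our adversary is not explicit, and we give no rate of convergence. The widths of the two transitions remain open. So does the value for larger finite move sets such as $\{-1,0,1\}$, where the adversary can trade variance for a larger supply of moves.

## A Proofs of the Upper Bounds

We first recall the bound of Freund [1995] and Schapire [2001].

**Lemma 4.** *If $\zeta_1,\dots,\zeta_T$ are independent signs of mean $\delta$, then $V_{N,T}\le\mathbb E\,L(\zeta_1+\dots+\zeta_T)$.*

*Proof.* Put $f_k(s)=\mathbb E\,L(s+\zeta_{k+1}+\dots+\zeta_T)$ and $c_k(s)=\frac12(f_{k+1}(s-1)-f_{k+1}(s+1))\ge0$. For $z=\pm1$,
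$$f_{k+1}(s+z)=f_k(s)-c_k(s)(z-\delta).$$
The player takes $p_i$ proportional to $c_k(s_i)$, or any $\mathbf p$ if these all vanish. Then $\sum_if_k(s_i)$ never increases. ∎

**Lemma 5.** *For $1\le n\le N$, the player can keep $x_i\ge-2^n\epsilon$ for all $i\le n$ at all times.*

*Proof.* The player puts weight only on the first $n$ chips, so we work in $\mathbb R^n$. The invariant is that some coefficients $\lambda_{\mathbf z}\in[-1,1]$ satisfy, coordinatewise,
$$\sum_{\mathbf z\in\{\pm1\}^n}\lambda_{\mathbf z}(\mathbf z-\delta\mathbf 1)\le\mathbf x/\epsilon.$$
This holds initially. It implies the claim because $\sum_{\mathbf z}|z_i-\delta|=2^n$.

Among feasible coefficients, choose those minimizing $\frac12\sum\lambda_{\mathbf z}^2$. The constraints are linear, so there is a multiplier $\boldsymbol\theta\ge0$ such that $\lambda_{\mathbf z}$ is the projection of $-\boldsymbol\theta\cdot(\mathbf z-\delta\mathbf 1)$ onto $[-1,1]$. The player takes $\mathbf p$ proportional to $\boldsymbol\theta$, or any $\mathbf p$ if $\boldsymbol\theta=0$. Every legal reply $\mathbf z$ then has $\lambda_{\mathbf z}\le0$. Adding $1$ to this coefficient maintains the invariant. ∎

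Lemma 4 and the central limit theorem give the upper bounds $\Phi(-r)+o(1)$ and $\mathbb E\,\ell(G)+o(1)$, uniformly in $N$.

For V1 and V3, apply Lemma 5 with $n=\min(N,\lceil m+\log_2r\rceil-1)$. Then $2^n\epsilon<r$, so
$$V_{N,T}\le1-n/N\le(1-m/N)_++O(1/m).$$

In Theorem 2, if $N\le(1-\kappa)m$, Lemma 5 gives $V_{N,T}\le\ell(-2^{-\kappa m})=\ell(0)+o(1)$. Since $\ell$ is convex and not affine, $\ell(0)<\mathbb E\,\ell(G)$.

## B Balanced Moves for Generic Weights

In this appendix and in Theorem 7, we fix $\kappa>0$ and $K$, and assume
$$(1+\kappa)m\le n\le N\le Km.\tag{7}$$
In particular, $\delta\le1/N$ for large $T$.

**Lemma 6.** *Fix $d$. For large $m$ there is a Borel set $\mathcal B\subset[-1,1]^n$ with $|\mathcal B|=e^{-\omega(m)}$ and the following property. Let $\mathbf w,\mathbf b_1,\dots,\mathbf b_d\in[-1,1]^N$, and suppose $\mathbf w_S\notin\mathcal B$ for some $S$ of size $n$. Then for every probability vector $\mathbf p$ there is $\mathbf z\in\{\pm1\}^N$ with*
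$$\mathbf p\cdot\mathbf z\ge\delta,\qquad|\mathbf w\cdot(\mathbf z-\delta\mathbf 1)|\le4\epsilon,\qquad\max_j|\mathbf b_j\cdot\mathbf z|=o(N).$$
*The last bound is uniform in all the vectors.*

*Proof.* Put $m_0=\lceil m/\sqrt{\log m}\rceil$. In Steps 1–4, $\mathbf w$ is uniform on $[-1,1]^n$. We state three properties, each failing with probability $e^{-\omega(m)}$, and let $\mathcal B$ be the set where at least one fails.

**Step 1: the signed sums are spread out.** For $I\subset[n]$ and $D\subset\{\pm1\}^I$, define
$$\mu_D(y)=\frac{2^{-|I|}}{2\epsilon}\,\big|\{\mathbf z\in D:|\mathbf w_I\cdot\mathbf z-y|\le\epsilon\}\big|.$$
Its integral is $2^{-|I|}|D|$, which we call the density of $D$. Write $\mu_I$ when $D$ is the whole cube.

> (G1) For every $I$ with $|I|\ge(1+\kappa/2)m$, we have $\|\mu_I\|_2^2\le m+1$.

Add the indices of $I$ one at a time. Initially the squared norm is $1/(2\epsilon)$. Adding a weight $w$ changes it from $\|\mu\|_2^2$ to $\frac12(\|\mu\|_2^2+X)$, where
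$$X=\int\mu(y)\mu(y+2w)\,dy\le\|\mu\|_2^2.$$
Given the earlier weights, $\mathbb EX\le\frac14$, so $X>m$ has conditional probability at most $1/m$.

The quantity $(\|\mu\|_2^2-m)_+$ never increases, and it is at least halved whenever $X\le m$. After $\lceil m\rceil$ halvings it is below $1$. Failure therefore requires $X>m$ at least $\kappa m/3$ times. A union bound shows that (G1) fails with probability at most $4^nm^{-\kappa m/3}$.

**Step 2: the weights are not close to a lattice.**

> (G2) For every $J$ with $|J|=m_0$ and every $\tau\in[1,\epsilon^{-3}]$, we have $\sum_{i\in J}\sin^2(\tau w_i)\ge m^{3/4}$.

Uniformly in $\tau\ge1$, we have $\mathbb E\,e^{-\lambda\sin^2(\tau w_i)}\le C\lambda^{-1/2}$. Taking $\lambda=m_0m^{-3/4}$ gives
$$\Pr\Big[\sum_{i\in J}\sin^2(\tau w_i)\le2m^{3/4}\Big]\le\big(Ce^2\lambda^{-1/2}\big)^{m_0}\le m^{-m_0/10}=e^{-\omega(m)}.$$
The sum is $m_0$-Lipschitz in $\tau$. It thus suffices to take a union bound over $J$ and over a grid of spacing $1/m_0$. There are $e^{O(m)}$ choices.

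**Step 3: almost every target is attained.** Let $I,J$ be disjoint, with sizes as in (G1) and (G2), and let $D\subset\{\pm1\}^I$. Call $y$ *attained* if
$$|\mathbf w_I\cdot\mathbf z+\mathbf w_J\cdot\mathbf z'-y|\le\epsilon\quad\text{for some }\mathbf z\in D,\ \mathbf z'\in\{\pm1\}^J.$$
Let $U(D,J)$ be the set of unattained points in $[-m^{0.7},m^{0.7}]$. We claim that (G1) and (G2) imply
$$|U(D,J)|\le e^{-\sqrt m}\quad\text{whenever }D\text{ has density at least }1/4.\tag{8}$$

By Chebyshev's inequality and the pigeonhole principle, there is $D'\subset D$ of density at least $1/m$ on which $\mathbf w_I\cdot\mathbf z\in[c,c+1]$, for some $|c|\le m^{0.7}+1$. Fix an integer $y_0$ with $|y_0|\le m^{0.7}+1$.

By (G2) at $\tau=1$, we have $\|\mathbf w_J\|_1\ge\|\mathbf w_J\|_2^2\ge m^{3/4}$. So we can choose independent signs $z_i'$ of mean $\vartheta\operatorname{sgn}w_i$, with $|\vartheta|\le\frac12$, such that $Y=\mathbf w_J\cdot\mathbf z'$ has mean $y_0-c$. Its variance $\sigma^2$ lies in $[\frac34m^{3/4},m]$. Its characteristic function $\chi$ satisfies
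$$|\chi(\tau)|^2=\prod_{i\in J}\big(1-(1-\vartheta^2)\sin^2(\tau w_i)\big)\le\exp\Big(-\frac34\sum_{i\in J}\sin^2(\tau w_i)\Big).$$
In particular, $|\chi(\tau)|\le e^{-3\sigma^2\tau^2/16}$ for $|\tau|\le1$. Rescaling $\tau$ by $\sigma$, the central limit theorem and dominated convergence give
$$\varphi(y):=\frac1{2\pi}\int_{-1}^1\chi(\tau)e^{-i\tau y}d\tau=\frac{1+o(1)}{\sigma\sqrt{2\pi}},$$
uniformly for $|y-\mathbb EY|\le3$. Hence $\mu_{D'}*\varphi\ge\frac13m^{-3/2}$ on $[y_0,y_0+1]$.

The function $\nu(y)=\mathbb E\,\mu_{D'}(y-Y)$ vanishes on $U(D,J)$. We have $0\le\mu_{D'}\le\mu_I$ and $|\hat\mu_{D'}(\tau)|\le1/(\epsilon|\tau|)$. Apply Plancherel's identity and split the integral at $|\tau|=\epsilon^{-3}$. By (G1) and (G2),
$$\|\nu-\mu_{D'}*\varphi\|_2^2=\frac1{2\pi}\int_{|\tau|>1}|\hat\mu_{D'}|^2|\chi|^2\le(m+1)e^{-\frac34m^{3/4}}+\epsilon.$$
So $|U(D,J)\cap[y_0,y_0+1]|$ is at most $9m^3$ times the right side. Summing over $y_0$ proves (8).

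**Step 4: one flip avoids the remaining targets.** Call $D$ *simple* if it is defined by at most $2d+1$ linear inequalities whose coefficients and constants are integers of absolute value at most $m^3$. There are $e^{O(m\log m)}$ simple sets.

> (G3) Let $I,J,H$ be disjoint, with $I,J$ as above and $|H|=m_0$. Let $D\subset\{\pm1\}^I$ be simple, with $|U(D,J)|\le e^{-\sqrt m}$. For every $y\in\epsilon\mathbb Z\cap[-m,m]$ and $\mathbf z\in\{\pm1\}^H$, some $i\in H$ has $y+2z_iw_i\notin U(D,J)$.

Fix all these choices and condition on $\mathbf w_{I\cup J}$, which determines $U(D,J)$. The weights in $H$ are independent, so the failure probability is at most $e^{-m_0\sqrt m}$. This absorbs the union bound over all $e^{O(m\log m)}$ choices.

**Step 5: constructing the move.** Now let the vectors be as in the statement. Choose $\lambda\in\mathbb R$ to minimize $\|\mathbf p-\lambda\mathbf w\|_1$, and put $\mathbf q=\mathbf p-\lambda\mathbf w$. The optimality condition provides $\mathbf e\in[-1,1]^N$ with
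$$\mathbf w\cdot\mathbf e=0,\qquad\mathbf q\cdot\mathbf e=\|\mathbf q\|_1.$$

Let $\beta=(\log m)^{-1/4}$. Independently put each index in a set $P$ with probability $\beta$, and give it a sign of mean $e_i$. The variable $\mathbf q_P\cdot\mathbf z_P$ is at most $\|\mathbf q\|_1$ and has mean $\beta\|\mathbf q\|_1$. It is therefore at least half its mean with probability at least $\beta/2$. By Chebyshev's inequality, the last two conditions below fail with probability $o(\beta)$. So we can fix $P$ and its signs with
$$\mathbf q_P\cdot\mathbf z_P\ge\tfrac\beta2\|\mathbf q\|_1,\qquad|\mathbf w_P\cdot\mathbf z_P|\le m^{2/3},\qquad|P|\le2\beta N.$$

Partition the other indices as follows.

- Split the $2m_0$ indices of $S\setminus P$ with smallest $|q_i|$ into sets $J,H$ of size $m_0$. Then $\|\mathbf q_{J\cup H}\|_1\le(2m_0/m)\|\mathbf q\|_1$. Greedily choose provisional signs on $H$ with $|\mathbf w_H\cdot\mathbf z_H|\le1$.
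- Let $I_0=[N]\setminus(S\cup P)$. By Chebyshev's inequality, there are signs on $I_0$ whose inner products with $\mathbf w$ and every $\mathbf b_j$ are at most $m^{2/3}$ in absolute value. Negating them if necessary, arrange $\mathbf q_{I_0}\cdot\mathbf z_{I_0}\ge0$.
- Let $I=S\setminus(P\cup J\cup H)$. Its size is at least $(1+\kappa/2)m$.

On $I$, round $\mathbf q$ to integer multiples of $\|\mathbf q\|_1/m^2$, and each $\mathbf b_j$ to integer multiples of $1/m$. Using tildes for the rounded vectors, put
$$D=\{\mathbf z\in\{\pm1\}^I:\ \tilde{\mathbf q}\cdot\mathbf z\ge0,\ \ |\tilde{\mathbf b}_j\cdot\mathbf z|\le m^{2/3}\text{ for all }j\}.$$
This set is simple. By symmetry and Chebyshev's inequality its density is at least $1/4$, so (8) applies.

Choose $y\in\epsilon\mathbb Z$ within $\epsilon$ of
$$\delta\,\mathbf w\cdot\mathbf 1+2\epsilon\operatorname{sgn}\lambda-\sum_{i\in P\cup I_0\cup H}w_iz_i.$$
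Then $|y|=O(m^{2/3})$. By (G3), the target $y+2z_iw_i$ is attained for some $i\in H$. Use the corresponding signs on $I\cup J$, and flip $z_i$. The resulting vector satisfies
$$|\mathbf w\cdot(\mathbf z-\delta\mathbf 1)-2\epsilon\operatorname{sgn}\lambda|\le2\epsilon.$$
This proves the second assertion, and shows that $\lambda\,\mathbf w\cdot(\mathbf z-\delta\mathbf 1)\ge0$. Consequently, for large $m$,
$$\mathbf p\cdot\mathbf z-\delta\ge\mathbf q\cdot(\mathbf z-\delta\mathbf 1)\ge\Big(\frac\beta2-\frac{2m_0}m-\frac N{m^2}-\delta\Big)\|\mathbf q\|_1\ge0.$$
Finally, $|\mathbf b_j\cdot\mathbf z|\le2\beta N+2m_0+2m^{2/3}+N/m=o(N)$. ∎

## C Theorems and Proofs for Tilted Potentials

We now state the general principle. Conditions (P1) and (P2) come from Taylor expansion. Condition (P3) expresses convexity at $n$ chips.

**Theorem 7.** *Assume (7). Fix constants $B,d$ and $\eta_0\ge0$, and an interval $\Xi\subset[-1,1]$ of positive length. Let $\mathcal F$ be a family of $e^{O(m)}$ nondecreasing functions on $\mathbb R$. Suppose $\Lambda:\mathbb R^N\times[-1,0]\to\mathbb R$ is differentiable and satisfies*

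> *(P1) $|N\partial_i\Lambda|\le B$ and $|\partial_t\Lambda|\le B$.*

*Suppose also that the following hold at each $(\mathbf x,t_k)$ with $k<T$ and $\|\mathbf x\|_\infty\le2/\epsilon$.*

> *(P2) There are $\mathbf b_1,\dots,\mathbf b_d\in[-1,1]^N$ such that, for all $\mathbf z\in\{\pm1\}^N$ and $\mathbf u=\mathbf z-\delta\mathbf 1$,*
> $$\Lambda(\mathbf x+\epsilon\mathbf u,t_{k+1})\ge\Lambda(\mathbf x,t_k)+\epsilon\nabla\Lambda(\mathbf x,t_k)\cdot\mathbf u-\epsilon^2\Big(\eta_0+B\epsilon+\frac BN\max_j|\mathbf b_j\cdot\mathbf z|\Big).$$
>
> *(P3) There are $\phi\in\mathcal F$ and $S\subset[N]$ of size $n$ with $|N\partial_i\Lambda(\mathbf x,t_k)-\phi(x_i)|\le\epsilon/N$ for all $i\in S$.*

*Then for every player strategy there are a reachable final position $\mathbf x$ and a vector $\boldsymbol\xi\in\Xi^N$ with*
$$\Lambda(\mathbf x,0)+\tfrac1N\boldsymbol\xi\cdot\mathbf x\ge\Lambda(\mathbf 0,-1)-\eta_0-o(1).$$
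*The error is uniform in the strategy and in $n,N$.*

*Proof.* Fix the strategy, draw $\boldsymbol\xi$ uniformly from $\Xi^N$, and define $M_k$ by (1). Fix $k<T$. Finitely many positions are reachable in $k$ rounds, and all satisfy $\|\mathbf x\|_\infty\le2/\epsilon$. Assign to each of them one pair $(\phi,S)$ from (P3).

Outside a finite union of hyperplanes, which we discard, the maximizer $\mathbf x(\boldsymbol\xi)$ is unique. Using its assigned pair, define
$$w_i=\begin{cases}\xi_i+\phi(x_i(\boldsymbol\xi)),&i\in S,\\ \xi_i+N\partial_i\Lambda(\mathbf x(\boldsymbol\xi),t_k),&i\notin S.\end{cases}$$
Then $|w_i|\le B+2$. Call $\boldsymbol\xi$ *bad* if $\mathbf w_S/(B+2)\in\mathcal B$.

We first bound the probability of a bad tilt. Fix a pair $(\phi,S)$ and the coordinates of $\boldsymbol\xi$ outside $S$. Consider those $\boldsymbol\xi_S$ whose maximizer is assigned this pair. On that set, the map $\boldsymbol\xi_S\mapsto\mathbf w_S$ is a translation on each of finitely many Borel pieces.

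This map is injective. Indeed, suppose distinct tilts $\boldsymbol\xi,\boldsymbol\xi'$ have the same image. Their maximizers $\mathbf x,\mathbf x'$ must then differ. Adding the two strict optimality inequalities gives
$$0<(\boldsymbol\xi-\boldsymbol\xi')\cdot(\mathbf x-\mathbf x')=-\sum_{i\in S}\big(\phi(x_i)-\phi(x_i')\big)(x_i-x_i'),$$
which is impossible because $\phi$ is nondecreasing.

The map therefore preserves Lebesgue measure. Integrating over the other coordinates and summing over pairs, we obtain
$$\Pr[\boldsymbol\xi\text{ is bad}]\le|\mathcal F|\,2^N\Big(\frac{B+2}{|\Xi|}\Big)^n|\mathcal B|=e^{-\omega(m)}=o(\epsilon).\tag{9}$$

Next we bound the increment of $M_k$. Suppose $\boldsymbol\xi$ is not bad. Take a history leading to $\mathbf x(\boldsymbol\xi)$, and let $\mathbf p$ be the player's next choice. Apply Lemma 6 to $\mathbf w/(B+2)$ and the vectors in (P2). It gives a legal move with $\max_j|\mathbf b_j\cdot\mathbf z|=o(N)$ and
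$$|(N\nabla\Lambda+\boldsymbol\xi)\cdot\mathbf u|\le4(B+2)\epsilon+2\epsilon.$$
The new position is reachable. Since $N\to\infty$, (P2) yields
$$M_{k+1}\ge M_k-\epsilon^2(\eta_0+o(1)).$$
For a bad tilt, the legal move $\mathbf z=\mathbf 1$ and (P1) give $M_{k+1}\ge M_k-O(\epsilon)$.

By (9), it follows that $\mathbb EM_{k+1}\ge\mathbb EM_k-\epsilon^2(\eta_0+o(1))$, uniformly in $k$. Sum over the $\epsilon^{-2}$ rounds, use $M_0=\Lambda(\mathbf 0,-1)$, and choose $\boldsymbol\xi$ with $M_T(\boldsymbol\xi)\ge\mathbb EM_T$. ∎

The next observation removes the restriction $N\le Km$.

**Lemma 8.** *If $N=\sum_jN_j$, then $V_{N,T}\ge\min_jV_{N_j,T}$.*

*Proof.* The adversary divides the chips into groups of these sizes and plays optimally in each. In each group it responds to the normalized restriction of $\mathbf p$, or to arbitrary weights if that restriction is zero. Every group contributes a nonnegative amount to $\mathbf p\cdot(\mathbf z-\delta\mathbf 1)$, so the combined move is legal. ∎

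*Proof of Theorem 2.* Only the lower bound remains. Any $N\ge N_0:=\lceil(1+\kappa)m\rceil$ is a sum of integers in $[N_0,2N_0)$. By Lemma 8, we may therefore assume (7) with $n=N$.

Use the potential (2). The function $f$ solves $\partial_tf+\frac12f''=0$, and its derivatives of each positive order are bounded. Since $u_i^2=1+O(\epsilon)$, Taylor expansion gives (P1) and (P2), with $\eta_0=0$ and $\mathbf b_j=\mathbf 0$. Condition (P3) holds with the $T$ nondecreasing functions $f'(\cdot,t_k)$.

Take $\Xi=[-\eta,0]$. Since $\ell$ is Lipschitz and grows linearly at $-\infty$, for $\xi\in\Xi$ and $\eta\le1$ we have
$$f(y,0)+\xi y\le(1+C\eta)\ell(y)+C\sqrt\eta,$$
where $C$ depends only on $\ell$. Also $f(0,-1)\ge\mathbb E\,\ell(G)$ by Jensen's inequality. Theorem 7 gives
$$(1+C\eta)V_{N,T}\ge\mathbb E\,\ell(G)-C\sqrt\eta-o(1).$$
Let $T\to\infty$ and then $\eta\to0$. ∎

## D Theorems and Proofs for V1 and V3

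We use the notation of Section 4.2 and treat the two terms of (6) separately.

**Lemma 9.** *At any $(\mathbf x,t)$, put $\theta_a=\partial F/\partial A_a$, evaluated at $(\mathbf A(\mathbf x),t)$. Then $\theta_a\ge0$ and $\sum_a\theta_a\le1$. Moreover:*

*(a) $F(\mathbf A(\mathbf 0),-1)\ge v$, and $F(\mathbf A(\mathbf x),0)\le\frac1N|\{i:x_i\le-r\}|+\eta$.*

*(b) $\partial_tF+\sum_a\frac{\theta_a}{2N}\sum_ig_a''(x_i+\bar r)\ge-2\eta$.*

*(c) The function $y\mapsto\sum_a\theta_ag_a'(y+\bar r)$ is nondecreasing on a half-line $[y_1,\infty)$ containing at least $(1-v_2)N$ chips.*

*Proof.* The bounds on $\theta_a$ follow from the definition of $F$. Let $\mathcal L$ be the generator of the killed chain:
$$(\mathcal L\mathbf A)_a=\frac{(a+h)A_{a+h}-2aA_a+(a-h)A_{a-h}}{2ah^2}\quad(a<a_+),\qquad(\mathcal L\mathbf A)_{a_+}=0,$$
with the convention $A_{\eta^2}=0$. Write $\mathbf g=(g_a)_{a\in\Gamma}$. Since $0\le g_{\eta^2}\le1$, inequality (5) and the choice of $a_+$ give
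$$(\mathcal L\mathbf g)_a-\eta\le\tfrac12g_a''\le(\mathcal L(\mathbf g-\mathbf 1))_a+\eta.\tag{10}$$
The reciprocal of the chain, stopped at $\eta^2$, is a martingale. So the probability of being killed is at most $\eta^2/\eta$, and
$$\sum_a\pi_a(s)\ge1-\eta.\tag{11}$$

(a) Set $\bar g(y,s)=1+\sum_a\pi_a(s)(g_a(y)-1)$. By (10), $\partial_s\bar g\ge\frac12\bar g''-\eta$. Duhamel's formula gives
$$\bar g(\bar r,1)\ge\mathbb E\,g_\eta(\bar r+G)-\eta\ge\Phi(-r-4\eta)-\eta.$$
By (3) and (11), $\sum_a\pi_a(1)g_a(\bar r)\ge v$.

Next, $g_a(\bar r)=\frac1{2a}\int_0^ag_0(\bar r-b)\,db$ is nondecreasing in $a$. Hence $\underline{\mathbf A}(\mathbf 0)=\mathbf A(\mathbf 0)$. Since $F\ge F_0$, the first assertion follows.

For the second, $\pi(0)$ is concentrated at $\eta$, so $F(\mathbf A,0)\le A_\eta+\eta$. Also $g_\eta(x_i+\bar r)=0$ whenever $x_i>-r$.

(b) Let $\mathbf A\ge0$ have distinct coordinates, and let $b(a)$ be the index attaining $\underline A_a$. We claim that
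$$(\mathcal L\mathbf A)_{b(a)}\ge(\mathcal L\underline{\mathbf A})_a.$$
If $b(a)=a$, this holds because $\mathbf A\ge\underline{\mathbf A}$, with equality at $a$. If $b(a)>a$, then $b(a)$ is either $a_+$ or a local minimum of $\mathbf A$, so the left side is nonnegative. In that case $\underline A_{a+h}=\underline A_a\ge\underline A_{a-h}$, so the right side is nonpositive. This proves the claim, and hence
$$\partial_tF_0+\nabla F_0\cdot\mathcal L\mathbf A=\Theta'\sum_a\pi_a(-t)\big[(\mathcal L\mathbf A)_{b(a)}-(\mathcal L\underline{\mathbf A})_a\big]\ge0.$$
Apply this at $\mathbf A(\mathbf x)+\mathbf Y$, whose coordinates are almost surely distinct, and average. Since $\|\mathcal L\mathbf Y\|_\infty\le\eta$, we get
$$\partial_tF+\sum_a\theta_a(\mathcal L\mathbf A(\mathbf x))_a\ge-\eta.$$
The first inequality in (10) now gives (b).

(c) The claim is trivial if all $\theta_b$ vanish. Suppose $\theta_b>0$. Then for some realization $\tilde{\mathbf A}=\mathbf A(\mathbf x)+\mathbf Y$ with distinct coordinates, the argument of $\Theta$ is below $v+\eta$, and $b=b(a)$ for some $a$. If $b_0$ is the global minimizer of $\tilde{\mathbf A}$, then $b\ge b_0$. By (11),
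$$A_{b_0}(\mathbf x)\le\tilde A_{b_0}\le\frac{v+\eta}{1-\eta}.$$
Let $a_*$ be the smallest element of $\Gamma$ with $A_{a_*}(\mathbf x)\le(v+\eta)/(1-\eta)$. We have shown that $a_*$ exists and that $\theta_b=0$ for $b<a_*$.

By (4), every $g_b$ with $b\ge a_*$ is convex on $[-a_*+\eta^3,\infty)$. To the left of this half-line, $g_{a_*}\ge1-\eta^3/a_*\ge1-\eta$. Take $y_1=-\bar r-a_*+\eta^3$. The fraction of chips below $y_1$ is at most $A_{a_*}(\mathbf x)/(1-\eta)$, which is at most $v_2$ by (3). ∎

**Lemma 10.** *The function $W$ is differentiable, $|N\partial_iW|\le1$, and $W(\mathbf 0)\ge-1-r$. Moreover:*

*(a) If fewer than $v_1N$ chips have $x_i\le-r$, then*
$$W(\mathbf x)\le1-\frac{(v_2-v_1)(1-v_1)}N\sum_i(x_i+r)_+.$$

*(b) $W(\mathbf x+\mathbf y)\ge W(\mathbf x)+\nabla W(\mathbf x)\cdot\mathbf y-\frac1{2N}\|\mathbf y\|_2^2$.*

*(c) For each $\mathbf x$ there are $c_1\in[0,1]$ and a half-line $[y_2,\infty)$ containing at least $(1-v_2)N$ chips, such that those chips satisfy*
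$$N\partial_iW=-(v_2-v_1)-c_1e^{y_2-x_i}.$$

*Proof.* The minimizer $Q_j$ defining $\mathcal T_j$ is the unique solution of
$$\frac1N\sum_i\psi(x_i+r-Q_j)=v_j.\tag{12}$$
The function $\mathcal T_j$ is convex, being a partial minimum of a jointly convex function. Holding $Q_j$ fixed, and using that $\rho'$ is $1$-Lipschitz, gives a quadratic upper bound that touches $\mathcal T_j$ at $\mathbf x$. Hence $\mathcal T_j$ is differentiable, with $N\partial_i\mathcal T_j=1-\psi(x_i+r-Q_j)$ and
$$0\le\mathcal T_j(\mathbf x+\mathbf y)-\mathcal T_j(\mathbf x)-\nabla\mathcal T_j(\mathbf x)\cdot\mathbf y\le\frac{\|\mathbf y\|_2^2}{2N}.$$
This proves the gradient bound and (b).

Let $q$ be the quantile function of the numbers $x_i+r$. If $\rho(y)$ is replaced by $y_+$, the minimum defining $\mathcal T_j$ is attained at $Q=q(v_j)$ and equals $\int_{v_j}^1q$ [Rockafellar and Uryasev, 2002]. Since $y_+-1\le\rho(y)\le y_+$,
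$$\Big|W-v_1\int_{v_2}^1q+v_2\int_{v_1}^1q\Big|\le1.$$
Taking $q\equiv r$ gives the bound on $W(\mathbf 0)$. Under the hypothesis of (a), $q>0$ on $[v_1,1]$, so
$$W\le1-(v_2-v_1)\int_{v_1}^1q\le1-(v_2-v_1)(1-v_1)\int_0^1q_+.$$
The last step uses that $q_+$ is nondecreasing. This proves (a).

For (c), put $y_2=Q_2-r$. By (12), $Q_1\le Q_2$, and at most $v_2N$ chips lie below $y_2$. For $x_i\ge y_2$, the gradient formula gives the stated expression with $c_1=v_1-v_2e^{Q_1-Q_2}$. Finally, $\psi(y-s)\le e^s\psi(y)$ for $s\ge0$. So (12) implies $v_2\le e^{Q_2-Q_1}v_1$, and $c_1\in[0,1]$. ∎

We can now prove the lower bound.

**Theorem 11.** *For V1 and V3, if $N/m\to c\in(1,\infty)$, then*
$$\liminf V_{N,T}\ge\min\{\Phi(-r),\,1-1/c\}.$$

*Proof.* Fix $v>0$ below the right side, and choose $v<v_1<v_2<1-1/c$. Take $\eta$ as in (3) and $\Lambda$ as in (6). With $n=\lfloor(1-v_2)N\rfloor$, condition (7) holds for suitable $\kappa,K$ and all large $T$.

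We check the hypotheses of Theorem 7. The set $\Gamma$ and the functions $F,g_a$ do not depend on $N$ or $T$, and $\mathbf A(\mathbf x)\in[0,1]^\Gamma$. Together with Lemma 10, this gives (P1).

For (P2), let $\mathbf b_a=(2a\,g_a'(x_i+\bar r))_{i\le N}\in[-1,1]^N$ for $a\in\Gamma$. Since $\delta=O(\epsilon)$,
$$A_a(\mathbf x+\epsilon\mathbf u)-A_a(\mathbf x)=\frac\epsilon{2aN}\mathbf b_a\cdot\mathbf u+\frac{\epsilon^2}{2N}\sum_ig_a''(x_i+\bar r)+O(\epsilon^3).$$
The square of this increment is $O(\epsilon^2|\mathbf b_a\cdot\mathbf z|/N+\epsilon^3)$. Expand $F$ to first order in $(\mathbf A,t)$, with a quadratic remainder, and apply Lemmas 9(b) and 10(b). This gives (P2) with $d=|\Gamma|$ and $\eta_0=3\eta$.

For (P3), let $S$ consist of the $n$ highest chips, and put $y_*=\min_{i\in S}x_i$. By Lemmas 9(c) and 10(c), $y_*\ge\max(y_1,y_2)$. Writing $\bar y=\max(y,y_*)$, define
$$\phi(y)=\sum_a\theta_ag_a'(\bar y+\bar r)-\eta(v_2-v_1)-\eta c_2e^{y_*-\bar y},\qquad c_2=c_1e^{y_2-y_*}\in[0,1].$$
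This function is nondecreasing on $\mathbb R$, and $N\partial_i\Lambda=\phi(x_i)$ for $i\in S$. In the supremum norm it is Lipschitz, with a fixed constant, in its parameters
$$(\boldsymbol\theta,c_2,y_*)\in[0,1]^\Gamma\times[0,1]\times[-2/\epsilon,2/\epsilon].$$
So the functions that occur have an $(\epsilon/N)$-net, chosen from among them, of size $(N/\epsilon)^{O(1)}=e^{O(m)}$. Take this net as $\mathcal F$.

Now apply Theorem 7 with $\Xi=[0,\eta(v_2-v_1)(1-v_1)]$. Lemmas 9 and 10 give $\Lambda(\mathbf 0,-1)\ge v-(1+r)\eta$. So against any player, there are a reachable final position $\mathbf x$ and $\boldsymbol\xi\in\Xi^N$ with
$$F(\mathbf A(\mathbf x),0)+\eta W(\mathbf x)+\tfrac1N\boldsymbol\xi\cdot\mathbf x\ge v-(4+r)\eta-o(1).$$
If the loss at $\mathbf x$ is at least $v_1$, it exceeds $v$. Otherwise, Lemma 10(a) and the choice of $\Xi$ give $\eta W(\mathbf x)+\frac1N\boldsymbol\xi\cdot\mathbf x\le\eta$. Lemma 9(a) then shows that the loss is at least $v-(6+r)\eta-o(1)$.

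Let $T\to\infty$, then $\eta\to0$, and finally let $v$ increase to the stated bound. ∎

*Proof of Theorem 1.* Appendix A gives the uniform upper bound. If the uniform lower bound failed, it would fail by a fixed amount along a sequence with $N/m\to c\in[0,\infty]$.

For $c\le1$ the claimed value tends to zero, so there is no such sequence. The case $1<c<\infty$ is excluded by Theorem 11.

If $c=\infty$, divide the chips into groups with sizes between $3m$ and $7m$. By Lemma 8, $V_{N,T}\ge V_{N',T}$ for one of these sizes $N'$. Pass to a subsequence with $N'/m\to c'\in[3,7]$. Since $1-1/c'>\frac12>\Phi(-r)$, Theorem 11 gives $\liminf V_{N',T}\ge\Phi(-r)$. This excludes the last case. ∎
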